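# Fictitious Play by Slowly Refined Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players meet a new finite game at every date, drawn from a smooth density. They best reply to the actions observed in past games, weighted by a common exponential or normal similarity function which they refine over time. We consider potential games with two players, or with many players who interact in pairs. We prove that a logarithmically slow refinement leads almost surely to the *global* maximizer of the potential in a fraction of games tending to one. The class must link almost every game to one in which its maximizer is strictly dominant, and features that alter the interaction between players, if any, must be resolved faster than the others. Neither mutations nor strategic complementarities are needed. The same algorithm learns equilibrium in zero-sum games and, when 2 × 2 games are drawn from a positive density, the unique or risk-dominant equilibrium. Under a faster logarithmic schedule, suitable initial weights can preserve any strict equilibrium.

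## 1. INTRODUCTION

Experience makes people more discriminating. A young physician sees one illness in patients whom an older colleague tells apart, and a court with a long record can afford to follow only the closest precedents. Players who never meet the same game twice are in the same position. At first they must borrow from remote cases, and later they can be more selective.

LiCalzi (1995) brought reasoning by cases into fictitious play. His players regard all games in a class as equally similar, and he gives conditions under which their opinions converge in classes of 2 × 2 games. The limit describes average behavior over the class and need not be an equilibrium of any game in it. He ends by proposing two changes: similarity could come in degrees, as in Gilboa and Schmeidler (1995), and it could be refined over time, which might bring play closer to the Nash equilibria of the individual games.

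We make both changes and ask: *What do players learn if they gradually become more demanding about which cases count as similar?* In potential games they learn much more than Nash equilibrium. Standard fictitious play approaches the set of equilibria of such a game (Monderer and Shapley, 1996), but any strict equilibrium can trap it. We show that slow refinement removes these traps. If interactions are pairwise and the class is suitably linked to games with dominant actions, play converges in measure over the class to the global maximizer of the potential, whatever the initial weights. For example, two players who face common-interest games of a given size, with independent normal payoffs, end up choosing the largest entry of the matrix in nearly every game. They do so without ever experimenting or looking ahead.

The closest earlier work is Steiner and Stewart (2008). They study a fixed similarity function, relate long-run behavior to iterated dominance in an auxiliary game, and obtain a unique outcome in binary coordination problems as similarity becomes narrow. The idea that learning by similarity spreads actions out of dominance regions is theirs. As in the theory of global games (Carlsson and van Damme, 1993; Frankel *et al.*, 2003), their uniqueness argument rests on strategic complementarities, which general potential games lack. Koh *et al.* (2025) show, in a Bayesian coordination model with two actions, that slow learning yields risk dominance while fast learning yields history dependence. Mengel (2012) studies players who learn how to partition a set of games. Known arguments for the potential maximizer without complementarities use random mistakes (Blume, 1993) or perfect foresight (Hofbauer and Sorger, 1999), or show that *some* equilibrium of each nearby incomplete information game is close to it (Ui, 2001). We know of no earlier result in which exact myopic best replies to past cases select it.

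Section 2 describes the algorithm. Section 3 proves the selection theorem, shows that it can fail under faster refinement, and treats zero-sum and 2 × 2 games. Section 4 lists what remains open. The Appendix proves the main analytic lemma.

## 2. FICTITIOUS PLAY BY REFINED CASES

### *The Class of Games*

There are $N\ge2$ players with finite action sets $S^i$, and $S=\prod_i S^i$. We identify actions with unit vectors. A mixed profile $\sigma=(\sigma^1,\dots,\sigma^N)$ is then a vector in $\mathbf R^m$ with one block per player. Let $\Sigma$ be the set of mixed profiles, and put
$$M(w)=\max_{\sigma\in\Sigma}\sigma\cdot w .$$
On $\mathbf R^m$ we use the $\ell^1$ norm.

A game is described by its features $\theta=(z,\omega)\in\mathbf R^d\times\mathbf R^{d'}$, where $d\ge1$ and $d'\ge0$. The payoffs of player $i$'s actions against $p\in\Sigma$ form the $i$th block of
$$Q(\omega)p+f(\theta),\tag{1}$$
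where the matrix $Q(\omega)$ has zero diagonal blocks. Thus $z$ affects only what each action is worth in itself, while $\omega$ may also affect the interaction. Every two-player game has the form (1). With more players, (1) says that they interact in pairs.

### *The Algorithm*

Let $\kappa(r)$ be either $e^{-r}$, as in Shepard (1987), or $e^{-r^2/2}$. After $t$ games, the players use the similarity function
$$\xi_t(\theta,\theta')=\kappa\big(|z-z'|/h_t\big)\,\kappa\big(|\omega-\omega'|/g_t\big).$$
Distances are Euclidean, and the bandwidths $h_t,g_t\in(0,1]$ are deterministic. If $d'=0$, the second factor is absent and $g_t$ plays no role.

1. *Initialization.* Choose bounded measurable initial weights $\eta_0(\theta)\in\mathbf R^m_+$ with no zero block. Set $t=0$.

2. *Main loop.*

   2.1. *Weigh the cases.* Given the past games and action profiles $(\theta_r,s_r)_{r\le t}$, put
   $$\eta_t(\theta)=\eta_0(\theta)+\sum_{r=1}^t\xi_t(\theta,\theta_r)\,s_r .$$
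   Normalize each block to obtain the *opinion* $p_t(\theta)\in\Sigma$.

   2.2. *Choose best replies.* Let $b_{t+1}(\theta)\in\Sigma$ maximize $\sigma\cdot\big(Q(\omega)p_t(\theta)+f(\theta)\big)$. Ties are broken by any rule measurable in $\theta$ and the history.

   2.3. *Play.* Draw $\theta_{t+1}$ from a distribution $\mu$, independently of the past, and draw $s_{t+1}$ from $b_{t+1}(\theta_{t+1})$. Increase $t$ by one and repeat.

Only best replies matter. A run of the algorithm therefore remains a run if we add to a player's payoffs a term which he cannot influence, or multiply them by a nonnegative function of $\omega$.

### *An Example*

Two persons choose among three meeting places. Each receives 1 if they meet, and person $i$ also receives $z^i_j$ for going to place $j$. Here $d=6$ and $d'=0$. Let $z$ be standard normal, and consider the games near
$$z^1=(0.3,\,0.2,\,0),\qquad z^2=(0,\,0.2,\,0.3).$$
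These games have three strict equilibria, and no ordering of the actions makes them supermodular. The potential is largest at the second place, which is nobody's favorite.

Suppose that the initial weights strongly favor the first place. If $h_t=(\log(t+3))^{-2}$, then with high probability the players go there forever in these games (Proposition 5). If $h_t=(\log(t+3))^{-1/2}$, then almost surely they come to use the second place in all but a vanishing fraction of them (Corollary 6).

### *Comparison of the Algorithms*

With $\xi_t\equiv1$ and constant initial weights we recover LiCalzi's algorithm. If instead each game were similar only to itself, we would have a separate fictitious play for each game, and with atomless $\mu$ nothing would be learned. Our algorithm moves from the first extreme toward the second. Step 2.1 applies the current notion of similarity to the whole record, so old cases are reassessed as the players become more discriminating.

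## 3. SELECTION IN POTENTIAL GAMES

ASSUMPTION 1 (Smoothness). *The distribution $\mu$ has a density $\rho$. The functions $\rho,Q,f$ are $C^2$. Both $\rho$ and $\nabla\rho$ decay faster than any power of $|\theta|$, while $Q$, $f$ and their first derivatives grow at most polynomially.*

Compact support is allowed. Write $\Omega=\{\rho>0\}$.

If $Q$ is symmetric, the game $\theta$ has the multilinear potential
$$P(\theta,\sigma)=\tfrac12\,\sigma\cdot Q(\omega)\sigma+f(\theta)\cdot\sigma .$$
Call $\theta=(z,\omega)$ *anchored* if there are a profile $s\in S$ and a path in $\Omega$, starting at $\theta$ and keeping $\omega$ fixed, such that $s$ is the only maximizer of $P$ along the path and every $s^i$ is strictly dominant at its end. The set $A$ of anchored games is open. For $\theta\in A$, let $s^*(\theta)$ denote the maximizer.

ASSUMPTION 2 (Anchored potential). *The matrices $Q(\omega)$ are symmetric. For $\mu$-almost every $\theta$, either $\theta\in A$ or $P(\theta,\cdot)\equiv0$.*

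The second alternative lets us set aside part of a class by multiplying its payoffs by zero.

If $s$ is the only maximizer at $\theta$, multilinearity gives
$$c\,|s-\sigma|\le P(\theta,s)-P(\theta,\sigma)\le C\,|s-\sigma|\qquad(\sigma\in\Sigma),\tag{2}$$
with positive constants that are locally uniform in $\theta$. Note that $|s-\sigma|=2(N-s\cdot\sigma)$ is affine in $\sigma$. Below, $c$ and $C$ denote positive constants that may change from line to line. Integrals with no measure shown are Lebesgue integrals.

The proof has two parts. We first find a potential for the whole class which is raised, up to summable errors, both by best replies and by refinement. Since it is bounded, there are dates at which neither has much to gain. We then show that at such dates the level of $P$ achieved by the players cannot jump from one game to its neighbors. The maximizer is played where it is dominant, and it could not be abandoned without a jump.

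### *A Potential for the Class*

Let $k$ and $k'$ be the probability densities proportional to $\kappa(|u|)$ on $\mathbf R^d$ and $\mathbf R^{d'}$. Given bandwidths $h,g$ and an integrable function $\ell$ on $\mathbf R^d$, let $K[\ell]$ be convolution with
$$h^{-d}\ell(z/h)\,g^{-d'}k'(\omega/g),$$
and put $K=K[k]$.

The density $k$ is the law of $\sqrt{2\tau}$ times an independent standard normal vector. In the normal case $\tau=1/2$. In the exponential case $k$ has Fourier transform $(1+|y|^2)^{-(d+1)/2}$, so $\tau$ is gamma with shape $(d+1)/2$. Constant and gamma laws are infinitely divisible and self-decomposable (Sato, 1999, Section 15). That is, for $a\ge1$ the variable $a\tau$ is distributed as $\tau$ plus an independent nonnegative variable. The same applies to $k'$. Hence:

(K1) $K=JJ$, where $J$ is convolution with an even probability measure that tends to the unit mass at 0 as $h,g\to0$.

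(K2) Replacing $h$ by $e^\lambda h$, with $0\le\lambda\le1$, amounts to following $K$ by convolution with a probability measure $\nu$ such that $\int|u|^q\,\nu(du)\le C_qh^q$ for all $q\ge1$. The same holds with $g$ in place of $h$.

A *rule* is a measurable map $x$ from games to $\Sigma$. For a triple $(x,h,g)$, define
$$U=QK(\rho x)+fK\rho,\qquad \Phi=\int\rho\,x\cdot\Big[\tfrac12QK(\rho x)+fK\rho\Big],$$
$$D=\int\rho\,\big[M(U)-x\cdot U\big],\qquad H=-\frac{\partial\Phi}{\partial\log h},\qquad H'=-\frac{\partial\Phi}{\partial\log g}.$$
Up to a positive factor, $U(\theta)$ lists the payoffs that the players would expect after a very long record generated by $x$. So $D\ge0$ measures the gain from best replying, while $H$ and $H'$ measure the gain in $\Phi$ from refinement.

The $L^1$ norms of the derivatives of the kernel in $(\log h,\log g)$ do not depend on the bandwidths. Therefore $\Phi$ and its first two derivatives in these variables are uniformly bounded. They are also uniformly Lipschitz in $x$ for the supremum norm.

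We shall use some approximations that hold uniformly over rules as $h,g\to0$. Since $\rho$ is Lipschitz, for each $\ell$ with a finite first absolute moment,
$$K[\ell](\rho x)=\rho K[\ell]x+O(h+g),\qquad K[\ell]\rho=\rho\textstyle\int\ell+O(h+g).\tag{3}$$
Translations are continuous in $L^1$, so $J(\phi x)-\phi Jx\to0$ in $L^1$ for each integrable $\phi$. Since $J$ and $K$ are self-adjoint, $x-Jx$ and $x-Kx$ tend to zero weak\*. By (K1),
$$\int\phi\,x\cdot\big(\tfrac12QKx+f\big)=\int\phi\,P(\theta,Jx)+o(1)\tag{4}$$
whenever $\phi Q$ and $\phi f$ are integrable. In particular,
$$\Phi=\int\rho^2P(\theta,Jx)+o(1).\tag{5}$$

The following result is proved in the Appendix.

THEOREM 1 (Selection Lemma). *Let Assumptions 1 and 2 hold. Along any sequence of triples $(x,h,g)$ such that $h\to0$, $g/h\to0$, $D/h^2\to0$ and $H\to0$,*
$$\Phi\to\Phi^*:=\int\rho^2\max_{s\in S}P(\theta,s).$$

To apply it we need to know that, near equilibrium, refinement cannot lower $\Phi$ by much.

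LEMMA 2. *Under Assumption 1, $H\ge-C\sqrt{D+h}$ and $H'\ge-C\sqrt{D+g}$ for all rules and all $h,g\le1$.*

*Proof.* Let $F(\lambda)=\Phi(x,e^\lambda h,g)$ for $0\le\lambda\le1$. Note that
$$2F(0)=\int\rho\,x\cdot U+\int\rho\,x\cdot fK\rho .$$
By (K2) and Assumption 1,
$$2F(\lambda)=\int\nu(du)\int\rho(\theta)\,x(\theta)\cdot U(\theta-u)\,d\theta+\int\rho\,x\cdot fK\rho+O(h).$$
The error comes from shifting the arguments of $Q$, $f$ and $K\rho$ by $u$.

Now bound $x(\theta)\cdot U(\theta-u)$ by $M(U(\theta-u))$ and change variables. Replacing $\rho(\theta+u)$ by $\rho(\theta)$ costs another $O(h)$. This gives
$$2F(\lambda)\le2F(0)+D+Ch .$$
On the other hand, $F(\lambda)\ge F(0)-\lambda H-C\lambda^2$. If $D+h\le1$, take $\lambda=\sqrt{D+h}$. Otherwise use the boundedness of $H$. The argument for $H'$ is the same with $g$ in place of $h$. ∎

### *The Main Result*

ASSUMPTION 3 (Slow refinement). *The sequence $h_t$ is nonincreasing and tends to zero, and*
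$$h_{t+1}^{-2}-h_t^{-2}=O(1/t).$$
*Moreover, $g_t=(\log(t+3))^{-\beta}$ for some $\beta>1$.*

For instance, we may take $h_t=(\log(t+3))^{-\alpha}$ with $0<\alpha\le1/2$. Put $\varepsilon_t=\log(h_t/h_{t+1})$ and $\varepsilon_t'=\log(g_t/g_{t+1})$. For $t\ge2$, the assumption implies
$$\varepsilon_t\le\frac{Ch_t^2}{t},\qquad\sum_t\varepsilon_t=\infty,\qquad\varepsilon_t'\le\frac{C}{t\log t},\qquad h_t^{-2}\le C\log t,\qquad\frac{g_t}{h_t}\to0.\tag{6}$$

Let $x_t=t^{-1}\sum_{r\le t}b_r$. This rule records how each game would have been played, on average, had it been drawn at each past date. A subscript $t$ on $K,J,U,\Phi,D,H,H'$ refers to the triple $(x_t,h_t,g_t)$.

LEMMA 3. *Under Assumptions 1 and 3, almost surely*
$$e_t:=\int\rho\,(1+|Q|)\,\big|(K_t\rho)\,p_t-K_t(\rho x_t)\big|=o(t^{-1/8}),$$
*and $p_t-K_tx_t\to0$ in $\mu$-measure.*

*Proof.* Let $c_t=\int\xi_t(\theta,\theta')\,d\theta'$. By (6), $1/c_t$ is bounded by a constant times a power of $\log t$. For fixed $t$ and $\theta$, the vectors
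$$\xi_t(\theta,\theta_r)s_r-c_tK_t(\rho b_r)(\theta),\qquad r\le t,$$
are uniformly bounded martingale differences. By Burkholder's inequality,
$$\Delta_t(\theta)=\eta_t(\theta)/(tc_t)-K_t(\rho x_t)(\theta)$$
has fourth moment at most $Ct^{-2}c_t^{-4}$.

Every block of $K_t(\rho x_t)$ has sum $K_t\rho$. Rescaling the blocks of $\eta_t/(tc_t)$ to this sum produces $(K_t\rho)p_t$ and moves the vector by at most $|\Delta_t|$. Hence $e_t\le2\int\rho(1+|Q|)|\Delta_t|$. Jensen's inequality gives $\mathrm E\,e_t^4\le Ct^{-2}c_t^{-4}$, so $\sum t^{1/2}e_t^4<\infty$ almost surely. The second claim follows from the first and (3). ∎

THEOREM 4. *Under Assumptions 1–3, for any initial weights and any tie-breaking rule, almost surely*
$$\int_A|p_t-s^*|\,d\mu\to0\qquad\text{and}\qquad\mu\{\theta\in A:\ b_t(\theta)\ne s^*(\theta)\}\to0 .$$
*The fraction of dates $r\le t$ at which $\theta_r\in A$ and $s_r\ne s^*(\theta_r)$ also tends to zero almost surely.*

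*Proof.* Fix a history on which Lemma 3 holds. We first update the rule and then the bandwidths.

Put $a=b_{t+1}-x_t$, so that $x_{t+1}=x_t+a/(t+1)$. The kernel is even, and $Q$ is symmetric and depends only on $\omega$. Hence
$$\int\rho\,x_t\cdot QK_t(\rho a)=\int\rho\,a\cdot QK_t(\rho x_t)+O(g_t).$$
It follows that
$$\Phi(x_{t+1},h_t,g_t)-\Phi_t=\frac1{t+1}\int\rho\,a\cdot U_t+O\big(g_t/t+t^{-2}\big).$$
Since $b_{t+1}$ maximizes the scalar product with $(K_t\rho)(Qp_t+f)$, we have $\int\rho\,a\cdot U_t\ge D_t-Ce_t$. By Taylor's formula, changing the bandwidths adds $\varepsilon_tH_t+\varepsilon_t'H_t'+O(t^{-2})$.

Lemma 2 gives $H_t\ge|H_t|-C\sqrt{D_t}-C\sqrt{h_t}$ and $H_t'\ge-C\sqrt{D_t}-C\sqrt{g_t}$. Also,
$$C(\varepsilon_t+\varepsilon_t')\sqrt{D_t}\le\frac{D_t}{2(t+1)}+C^2(t+1)\big(\varepsilon_t^2+\varepsilon_t'^2\big).$$
Combining these estimates,
$$\Phi_{t+1}-\Phi_t\ge\frac{D_t}{2(t+1)}+\varepsilon_t|H_t|-C\zeta_t,\tag{7}$$
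where
$$\zeta_t=\frac{e_t+g_t}{t}+\frac1{t^2}+\varepsilon_t\sqrt{h_t}+\varepsilon_t'\sqrt{g_t}+t\varepsilon_t^2+t\varepsilon_t'^2 .$$
By (6),
$$t\varepsilon_t^2\le C\varepsilon_t\sqrt{h_t}\le C\big(\sqrt{h_t}-\sqrt{h_{t+1}}\big).$$
The remaining terms of $\zeta_t$ are summable by Lemma 3, (6) and $\beta>1$. Thus $\sum\zeta_t<\infty$.

Since $\Phi$ is bounded, (7) shows that $\Phi_t$ converges. Together with $\varepsilon_t/h_t^2\le C/t$, it also shows that
$$\sum_t\varepsilon_t\big(D_t/h_t^2+|H_t|\big)<\infty .$$
But $\sum\varepsilon_t=\infty$, so $D_t/h_t^2+|H_t|\to0$ along a subsequence. By the Selection Lemma, $\Phi_t\to\Phi^*$ along that subsequence, and hence along the whole sequence.

By (5) and (2), $\int_A|s^*-J_tx_t|\,d\mu\to0$. The integrand is affine in $J_tx_t$, and $J_tx_t-K_tx_t\to0$ weak\*. So the same limit holds for $K_tx_t$ and, by Lemma 3, for $p_t$.

For $\theta\in A$, the profile $s^*(\theta)$ is a strict equilibrium. It is therefore the only best reply to all opinions close enough to it, which gives the second claim. The last claim follows from the second by the strong law for bounded martingale differences. ∎

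The use of a nearly monotone quantity to find scales at which its derivative is small is borrowed from the calculus of variations; see Struwe (1988).

### *Faster Refinement*

Some limit on the speed of refinement is necessary.

PROPOSITION 5. *Let Assumption 1 hold, and let $h_t=(\log(t+3))^{-\alpha}$ and $g_t=(\log(t+3))^{-\beta}$ with $\alpha,\beta>1$. Suppose that $s$ is a strict equilibrium of every game in a compact set $E\subset\Omega$, and let $\delta>0$. If $\eta_0\equiv\Lambda s$ with $\Lambda$ large enough, then with probability at least $1-\delta$ we have $b_t=s$ on $E$ for all $t$.*

*Proof.* Let $E(a)$ be the closed $a$-neighborhood of $E$. Choose $a,\gamma\in(0,1)$ so that $E(a)\subset\Omega$ and, on $E(a)$, the only best reply to any $p\ge(1-\gamma)s$ is $s$. Put
$$t_j=\lceil(1+\gamma/4)^j\rceil,\qquad l_j=L(h_{t_j}+g_{t_j}),$$
where $L$ is a constant. Then $\sum l_j<\infty$.

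For $t_j\le t<t_{j+1}$ and $\theta\in E(a)$, call a case $r\le t$ *doubtful* if $r>t_j$ or $|\theta_r-\theta|>l_j$. Consider the three sums
$$\sum_{r\le t}\xi_t(\theta,\theta_r),\qquad\sum_{t_j<r\le t}\xi_t(\theta,\theta_r),\qquad\sum_{r\le t}\xi_t(\theta,\theta_r)\min\{1,|\theta_r-\theta|/l_j\},$$
each divided by $tc_t$, with $c_t$ as in Lemma 3. The first has mean $K_t\rho(\theta)$, which is bounded away from zero on $E(a)$ for large $t$. The other two have means at most $(\gamma/4)K_t\rho(\theta)$ and $C/L$.

The summands are independent and lie in $[0,1]$. Their Lipschitz constants in $\theta$, like $1/c_t$, grow at most as a power of $\log t$. Hoeffding's inequality on a grid of mesh $1/t$ and the Borel–Cantelli lemma show that the deviations from the means tend to zero almost surely, uniformly on $E(a)$.

For $L$ large we can therefore choose $j_0$ with $\sum_{j\ge j_0}l_j<a$ and with the following property. With probability at least $1-\delta$, doubtful cases carry at most a fraction $\gamma$ of the total similarity, for all $t\ge t_{j_0}$ and all $\theta\in E(a)$. This event does not depend on $\Lambda$, and we suppose that it occurs.

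Take $\Lambda\ge t_{j_0}/\gamma$, and put $a_{j_0}=a$ and $a_{j+1}=a_j-l_j$. We claim that $b_t=s$ on $E(a_j)$ for all $t\le t_j$. For $j=j_0$ this is ensured by the initial weights. Suppose that it holds for $j$, and let $\theta\in E(a_{j+1})$ and $t_j\le t<t_{j+1}$. The profile $s$ was played in every case that is not doubtful. So $p_t(\theta)\ge(1-\gamma)s$ and $b_{t+1}(\theta)=s$. This proves the claim for $j+1$. Since every $a_j$ is positive, the proposition follows. ∎

### *Special Cases*

Anchoring is automatic when the worth of each action can vary freely.

COROLLARY 6. *Let Assumptions 1 and 3 hold with $\rho>0$ everywhere. Consider either of the following classes.*

(i) *There are any number of players, $Q$ is a fixed symmetric matrix, $d'=0$, and $f(z)=z\in\mathbf R^m$.*

(ii) *There are two players, and the class consists of all exact potential games of a given size. The potential matrix is written as $(a_j+a'_l)_{j,l}$ plus a matrix with zero row and column sums, and $z$ and $\omega$ are linear coordinates for these two components.*

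*Then, almost surely, the fraction of dates at which the players choose the global maximizer of the current potential tends to one.*

*Proof.* Outside finitely many hyperplanes the maximizer $s$ is unique. Add $\lambda\ge0$ to the worth of each action $s^i$. This moves only $z$, keeps $s$ the only maximizer, and makes each $s^i$ strictly dominant for large $\lambda$. Hence $\mu(A)=1$, and Theorem 4 applies. ∎

An $n\times n$ common-interest game with independent standard normal entries has on average $n^2/(2n-1)$ strict equilibria. By (ii), the players learn to choose the best of them.

The same algorithm also works when interests are opposed. Two-player zero-sum games have the form (1) with $Q$ antisymmetric. The proof adapts the familiar identity for continuous-time fictitious play in a single game (see Harris, 1998).

THEOREM 7. *Let Assumptions 1 and 3 hold, and let $Q$ be antisymmetric. Then, almost surely, the average gain from deviating from the opinions vanishes:*
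$$\int\big[M(Qp_t+f)-p_t\cdot(Qp_t+f)\big]\,d\mu\to0 .$$

*Proof.* Fix a history on which Lemma 3 holds. In this proof $\mathrm E$ refers to a draw of $\theta$ from $\mu$. For $0\le r\le1$, define the following functions of $\theta$:
$$X_n(r)=\int_0^rb_{\lceil nr'\rceil}\,dr',\qquad Y_n(r)=K_nX_n(r),\qquad Z_n(r)=QY_n(r)+rf .$$
Fix $r>0$ and let $t=\lceil nr\rceil-1$. By (6), $h_t/h_n\to1$ and $g_t/g_n\to1$, so $K_nx_t-K_tx_t\to0$ uniformly. By Lemma 3, $Y_n(r)-rp_t\to0$ in measure. Since $b_{t+1}$ is a best reply to $p_t$, dominated convergence gives
$$\mathrm E\int_0^1\big[M(Z_n)-\dot X_n\cdot Z_n\big]\,dr\to0.\tag{8}$$

The paths $X_n,Y_n$ are uniformly Lipschitz. Every subsequence therefore has a further subsequence along which $(\theta,X_n,Y_n)$ converges in law, for the uniform topology, to some $(\theta,X,Y)$. Put $Z=QY+rf$. The inner integral in (8) is a continuous function of $\theta$ and of such paths. So, with probability one, $\dot X\in\Sigma$ and $M(Z)=\dot X\cdot Z$ for almost every $r$. At such an $r$, the function $r'\mapsto M(Z(r'))-\dot X(r)\cdot Z(r')$ is minimal. Hence, almost everywhere,
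$$\frac{d}{dr}M(Z)=\dot X\cdot Q\dot Y+\dot X\cdot f.\tag{9}$$

Let $a$ range over a uniformly bounded family of functions of $\theta$, and let $\mathbf k_n$ be the kernel of $K_n$. By antisymmetry,
$$\mathrm E[a\cdot QK_na]=\tfrac12\iint a(\theta)\cdot\big[(\rho Q)(\theta)-(\rho Q)(\theta')\big]a(\theta')\,\mathbf k_n(\theta-\theta')\to0$$
uniformly in $a$. Apply this to $a=X_n(r')-X_n(r)$ and pass to the limit. Then divide by $(r'-r)^2$ and let $r'\to r$. We obtain $\mathrm E[\dot X\cdot Q\dot Y]=0$ for almost every $r$.

Since $x_n-K_nx_n\to0$ weak\*, we also have $\mathrm E[f\cdot X(1)]=\mathrm E[f\cdot Y(1)]$. Integrating (9) now gives
$$\mathrm E\big[M(QY(1)+f)-f\cdot Y(1)\big]=0 .$$
The result follows because $Y_n(1)-p_n\to0$ in measure and $p\cdot Qp=0$ for all $p$. ∎

We can now return to the setting of LiCalzi (1995). Label the actions of a 2 × 2 game $a^i=\pm1$. Up to a term that he cannot influence, player $i$ receives $a^i(\omega_ia^{-i}+z_i)$. Thus $\theta\in\mathbf R^2\times\mathbf R^2$ ranges over all 2 × 2 games. For almost every $\theta$, let $\sigma^*(\theta)$ be the Nash equilibrium if it is unique, and otherwise the risk-dominant strict equilibrium (Harsanyi and Selten, 1988).

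COROLLARY 8. *In the class of all 2 × 2 games, under Assumptions 1 and 3 with $\rho>0$ everywhere, $\int|p_t-\sigma^*|\,d\mu\to0$ almost surely.*

*Proof.* Multiply player $i$'s payoffs by the $C^2$ function $(\omega_1\omega_2)_+^3\,|\omega_{-i}|$. This makes $Q$ symmetric, with $P\equiv0$ where $\omega_1\omega_2\le0$. Almost every other game is anchored, as in Corollary 6. So on $\{\omega_1\omega_2>0\}$ Theorem 4 gives convergence to the maximizer, which is an equilibrium.

Generically such a game has either one equilibrium or two strict ones. In the second case let $s',s''$ be the two remaining pure profiles. The product of the deviation losses at a strict equilibrium $s$ is proportional to
$$\big(P(s)-P(s')\big)\big(P(s)-P(s'')\big),$$
with the same factor for both equilibria. Hence the maximizer is risk dominant.

Next multiply instead by $(-\omega_1\omega_2)_+^3\,|\omega_{-i}|$, which makes $Q$ antisymmetric. Almost every game with $\omega_1\omega_2<0$ has a unique equilibrium. By continuity and compactness, the gain from deviating is bounded away from zero outside any neighborhood of it. Theorem 7 therefore gives convergence in measure on this set. ∎

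## 4. CONCLUDING REMARKS

Coarse similarity lets behavior travel between games but distorts opinions. Fine similarity gives accurate opinions but leaves each game to its own history. In the classes studied here, players who pass slowly from the first to the second obtain the benefits of both. The logarithmic schedules mean that this is a statement about the very long run.

Several questions remain. For $h_t$ of order $(\log t)^{-\alpha}$, we have proved selection when $0<\alpha\le1/2$ and its possible failure when $\alpha>1$. We have not settled the exponents in between. Our convergence is in measure over games, and we do not claim that play in each single game eventually stops changing. Nor do we know whether a fixed narrow similarity would give approximate selection without complementarities, since refinement is what supplies the condition $H\to0$.

The proof also relies on reciprocity: one player's weight on a case must match the weight that another would give in the opposite direction. This is why similarity is common, why interactions are pairwise, and why $\omega$ is resolved fast enough to make $\sum g_t/t$ finite. Players who disagree about what is similar will require a different argument.

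## APPENDIX

### *Proof of the Selection Lemma*

We omit the index of the sequence $(x,h,g)$. It suffices to show that every subsequence has a further subsequence along which $\Phi\to\Phi^*$.

For $1\le j,l\le d$, let $\ell_{jl}(u)=\partial_j(u_lk(u))$. Passing to a subsequence, we may assume that
$$x\rightharpoonup\bar x,\qquad\tfrac12\,x\cdot QKx\rightharpoonup w,\qquad x\cdot QK[\ell_{jl}]x\rightharpoonup T_{jl}$$
weak\* on every compact set. These functions are bounded by $C(1+|Q|)$, so they may also be tested against $\rho^2$. Put
$$v=w+f\cdot\bar x .$$
By (4) and (5),
$$Jx\rightharpoonup\bar x,\qquad P(\theta,Jx)\rightharpoonup v,\qquad\Phi\to\int\rho^2v.\tag{10}$$
Thus $v(\theta)$ is the level of the potential achieved near $\theta$. The matrix $T$ records the effect of oscillations of $x$ at scale $h$. Our first task is to show that it vanishes.

LEMMA 9. *Let $\chi$ be a bounded measurable function on $\mathbf R^d$ such that $\Gamma=k*\chi$ attains its maximum at 0. Then the matrix $B_{jl}=\int\chi\,\ell_{jl}$ has nonnegative trace, and $B=0$ if the trace is zero.*

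*Proof.* In the normal case $u_lk=-\partial_lk$. So $B=-\nabla^2\Gamma(0)$, which is positive semidefinite.

In the exponential case, let $\pi$ be the everywhere positive probability density with Fourier transform $(1+|y|^2)^{-1}$. Taking transforms shows that
$$u_lk=-(d+1)\,\partial_l(\pi*k),\qquad\sum_j\partial_j^2(\pi*k)=\pi*k-k .$$
Hence $B=-(d+1)\nabla^2(\pi*\Gamma)(0)$, and its trace is
$$(d+1)\big[\Gamma(0)-(\pi*\Gamma)(0)\big]\ge0 .$$
If the trace is zero, the continuous function $\Gamma$ is constant, and so $B=0$. ∎

LEMMA 10. *$T=0$ almost everywhere on $\Omega$.*

*Proof.* Let $\varphi\ge0$ be continuous with compact support in $\Omega$, and put $W=QKx+f$. On the support of $\varphi$, the density $\rho$ is bounded below and $U=\rho W+O(h)$ by (3). Since $D\to0$,
$$\int\varphi\,\big[M(W)-x\cdot W\big]\to0.\tag{11}$$

Let $x'$ be the convolution of $x$, in $\omega$ alone, with $g^{-d'}k'(\omega/g)$. The functions
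$$\chi_h(u)=\int\varphi(\theta)\,x(\theta)\cdot Q(\omega)\,x'(z-hu,\omega)\,d\theta$$
are uniformly bounded. Let $\chi$ be a weak\* limit point. Then $\int\chi\,\ell_{jl}=\int\varphi\,T_{jl}$. For each fixed $u$,
$$\begin{aligned}
(k*\chi_h)(u)+\int\varphi\,x\cdot f&=\int\varphi(\theta)\,x(\theta)\cdot W(z-hu,\omega)\,d\theta+o(1)\\
&\le\int\varphi\,M(W)+o(1)\\
&=(k*\chi_h)(0)+\int\varphi\,x\cdot f+o(1).
\end{aligned}$$
The second line uses a change of variables and the continuity of $\varphi$, and the third uses (11). So $k*\chi$ is maximal at 0.

By Lemma 9, the matrix $\int\varphi\,T$ has nonnegative trace and vanishes if its trace does. In particular, $\operatorname{tr}T\ge0$ almost everywhere on $\Omega$.

Now $-\partial K/\partial\log h=K[\ell]$, where $\ell=\sum_j\ell_{jj}$ has integral zero. By (3),
$$H\to\tfrac12\int\rho^2\operatorname{tr}T .$$
Since $H\to0$, the trace of $T$ vanishes almost everywhere on $\Omega$. Therefore $\int\varphi\,T=0$ for every $\varphi$. ∎

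The next lemma is an envelope formula. We obtain it by comparing behavior in each game with behavior in a slightly shifted game. Such shifts are classical in the calculus of variations, and they are used for monotone coupled recursions by Yedla *et al.* (2014).

LEMMA 11. *In the sense of distributions on $\Omega$,*
$$\frac{\partial v}{\partial z_j}=\bar x\cdot\frac{\partial f}{\partial z_j},\qquad j=1,\dots,d .$$

*Proof.* Write $\partial$ for $\partial/\partial z_j$, and let $\mathbf e$ be the corresponding unit vector. Take a nonnegative $\psi\in C_c^2(\Omega)$ and put $\varphi=\psi\rho$.

The first derivatives of $k$ have bounded variation. So $\partial U$ is locally Lipschitz in $z_j$ with constant $C/h^2$. For $|\delta|\le1$, on the support of $\varphi$,
$$M\big(U(\theta+\delta\mathbf e)\big)\ge x(\theta)\cdot U(\theta+\delta\mathbf e)\ge x\cdot U+\delta\,x\cdot\partial U-C\delta^2/h^2 .$$
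Multiply by $\varphi$ and integrate. After a change of variables, the left side becomes
$$\int\varphi\,M(U)-\delta\int\partial\varphi\,M(U)+O(\delta^2).$$
Both $\varphi$ and $|\partial\varphi|$ are at most $C\rho$, so replacing $M(U)$ by $x\cdot U$ costs at most $CD$. Thus
$$\delta\int\big[\varphi\,x\cdot\partial U+\partial\varphi\;x\cdot U\big]\le CD+C\delta^2/h^2 .$$
Take $\delta=\pm\lambda h^2$ with $0<\lambda\le1$, use $D/h^2\to0$, and then let $\lambda\to0$. We obtain
$$\int\big[\varphi\,x\cdot\partial U+\partial\varphi\;x\cdot U\big]\to0.\tag{12}$$

We compute this limit in a second way. Note that $\partial U=Q\,\partial K(\rho x)+\partial(fK\rho)$. By (3), and since $K\partial\rho\to\partial\rho$ locally uniformly,
$$\int\partial\varphi\;x\cdot U\to\int\partial(\psi\rho)\,\rho\,(2w+f\cdot\bar x),\qquad\int\varphi\,x\cdot\partial(fK\rho)\to\int\psi\rho\,\bar x\cdot\partial(f\rho).\tag{13}$$

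The remaining term is $I=\int\psi\rho\,x\cdot Q\,\partial K(\rho x)$. Let $\mathbf k$ be the kernel of $K$. Since $\partial\mathbf k$ is odd and $Q$ is symmetric,
$$I=\tfrac12\iint(\rho x)(\theta)\cdot\big[(\psi Q)(\theta)-(\psi Q)(\theta')\big](\rho x)(\theta')\;\partial\mathbf k(\theta-\theta')\,d\theta\,d\theta' .$$
The expression in square brackets equals
$$Q(\omega)\sum_l\frac{\partial\psi}{\partial z_l}(\theta)\,(z_l-z_l')+O\big(|z-z'|^2+|\omega-\omega'|\big).$$
The remainder contributes $O(h+g/h)$ to $I$. Moreover, $z_l\,\partial\mathbf k$ is the kernel of $K[u_l\partial_jk]$. This operator equals $K[\ell_{jl}]$ for $l\ne j$ and $K[\ell_{jj}]-K$ for $l=j$. By (3) and Lemma 10,
$$I\to-\int\rho^2w\,\partial\psi.\tag{14}$$

Adding the limits in (13) and (14) and comparing with (12), we find
$$\int\partial(\psi\rho^2)\,v+\int\psi\rho^2\,\bar x\cdot\partial f=0 .$$
Every function in $C_c^2(\Omega)$ is a difference of two functions of the form $\psi\rho^2$. ∎

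*Proof of the Selection Lemma.* Let $\theta_0\in A$, with profile $s$ and an anchoring path. The set $O$ of games in $\Omega$ whose only maximizer is $s$ is open, so we may take the path to be polygonal. On $O$, define the shortfall
$$y(\theta)=P(\theta,s)-v(\theta).$$
Apply (2) to $\sigma=Jx$ and pass to the limit using (10). Since $|s-\sigma|$ is affine in $\sigma$, we obtain
$$c\,|s-\bar x|\le y\le C\,|s-\bar x|\tag{15}$$
almost everywhere on a compact neighborhood of the path in $O$. By Lemma 11, $\partial y/\partial z_j=(s-\bar x)\cdot\partial f/\partial z_j$. Hence, on that neighborhood,
$$|\nabla_zy|\le Cy.\tag{16}$$

Near the end of the path each $s^i$ is strictly dominant, so $M(W)-x\cdot W\ge c\,|s-x|$ there. By (11), $\bar x=s$ almost everywhere near the end, and by (15) $y=0$ there.

Now mollify $y$ with a nonnegative smooth kernel of small support. The mollified function is nonnegative, satisfies (16) along all sufficiently small translates of the path, and vanishes at their ends. These translates keep $\omega$ constant, so Gronwall's inequality shows that it vanishes at their starting points. The starting points fill a neighborhood of $\theta_0$ which does not depend on the mollifier. Hence $y=0$ almost everywhere near $\theta_0$.

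We have shown that $v=\max_SP$ almost everywhere on $A$. By (10), the same holds almost everywhere on the set where $P(\theta,\cdot)\equiv0$. Assumption 2 and (10) now give $\Phi\to\Phi^*$. ∎
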